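\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assu}[thm]{Assumption}
\newcommand{\proof}{\medskip\noindent{\bf Proof.\enskip}}
\newcommand{\proofof}[1]{\medskip\noindent{\bf Proof of #1.\enskip}}
\newcommand{\Endproof}{\hfill$\Box$\medskip}
\newcommand{\ol}{\overline}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathcal P}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Structural nested failure time models without a correct treatment
model: minimax rates for estimation and testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
G--estimation of a structural nested failure time model relies on a model for
the assignment of treatment. We determine what is lost when that model is wrong
or absent. We consider a binary treatment with one effect parameter
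$|\psi|\le1/4$, $K\ge2$ equally spaced visits and $n$ uncensored event times. We
assume overlap, and conditional densities that are bounded above, locally bounded
below, and H\"older of order $\beta>1$ between visits. With no treatment model
and one binary covariate per visit, the minimax error for a nonzero $\psi$ has
order
\[
n^{-1/2}+\min\bigl\{(K/(n\log n))^{1/2},\ (nK)^{-\beta/(2\beta+1)}\bigr\}.
\]
Thus uniform root-$n$ estimation is possible with few visits and with very many,
but not when $\log n\ll K\ll n^{1/(2\beta)}$. For arbitrary countable covariates
a nonzero $\psi$ can still be estimated uniformly at a polynomial rate, although
no test of the G--null hypothesis is uniformly consistent against a small fixed
effect. We also give the rates for a treatment model with error $\eps$, with
matching lower bounds when that model prescribes fair coin tosses.
\end{abstract}

\section{Introduction}

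This paper concerns the limits of inference about a time-varying treatment when
little is known about how the treatment was assigned. Consider patients who are
seen at regular clinic visits. At each visit a physician reviews the record and
decides whether a drug is to be taken until the next visit. Even if the record
contains every confounder, the statistician may be unable to say how the
physician used it. After a moderate number of visits no two patients have the
same record, so the physician's rule cannot be learned without assumptions.

Structural nested failure time models (SNFTMs) describe the effect of such a
treatment on the time to an event; see Robins (1992). Lok, Gill, van der Vaart
and Robins (2004), henceforth LGVR, develop their theory for discrete covariates.
The last section of LGVR raises two questions. Are there asymptotically
distribution-free tests of the G--null hypothesis of no treatment effect? Can the
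parameter $\psi$ of a correct SNFTM be estimated at rate $n^{-1/2}$, with a
normal limit, if the law of the data is otherwise unspecified? LGVR answer both
by G--estimation, at the price of a parametric model for treatment given the
past. We determine when this price has to be paid, if the guarantees are to be
uniform over the unspecified part of the law.

We work with the one-parameter version of the example of LGVR, with binary
treatment, equally spaced visits, overlap, and bounds on the smoothness of the
event time densities between visits. No smoothness in the covariates is assumed.
There are three findings.

First, without a treatment model the root-$n$ rate is impossible in a window of
visit frequencies, even for binary covariates. Below the window one can match
patients on their records. Above it one can use the jump in the event rate that
occurs when treatment is switched. Inside it no method does better, in order of
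magnitude, than the better of these two.

Second, G--estimation can be made much less sensitive to the treatment model. An
error $\eps$ in that model ordinarily causes a bias of order $\eps$. For
$\psi\ne0$, an oscillating index function reduces the total error to
$n^{-1/2}+\eps^{1/(2\beta+1)}(nK)^{-\beta/(2\beta+1)}$. For unrestricted
covariates this cannot be improved in general.

Third, the two questions have different answers. LGVR allow the event rate to
change at the visits. If this is allowed, then detecting that there is an effect
can be much harder than estimating an effect that is known to be present.

The closest lower bounds concern a single treatment time. Robins and Ritov (1997)
showed that, for unrestricted continuous covariates, a mean outcome cannot be
estimated uniformly consistently without using the treatment law. Robins et al.\
(2009) obtained minimax bounds under smoothness in the covariates. Jin and
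Syrgkanis (2025) showed that, without further structure, the product of the errors
in the treatment and outcome models is unavoidable for the average effect. For a
covariate with $d$ values and a homogeneous effect, Zeng et al.\ (2024) obtained
mean squared error of order $1/n+d/n^2$. For SNFTMs, the doubly robust estimators
of Yang et al.\ (2020) need one of two nuisance models to be correct. We know of
no earlier minimax rates for the problem studied here.

We borrow three ideas. Hiding a confounder behind random signs is the device of
Robins and Ritov (1997) and Robins et al.\ (2009). Comparing patients with equal
histories goes back to the G--null test of Robins (1986). Learning an effect from
a jump is the idea of regression discontinuity (Hahn et al., 2001), where the
rate $n^{-\beta/(2\beta+1)}$ is familiar (Porter, 2003); van den Berg et al.\
(2020) apply it to hazards. The main new step is a construction in which
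confounding imitates a change of $\psi$ over arbitrarily many visits, while all
conditional densities remain in one H\"older ball.

Section~\ref{form} gives the assumptions and Section~\ref{rates} the rates. In
Sections~\ref{gest} and~\ref{nomodel} we construct the estimators. In
Section~\ref{lower} we prove the lower bounds, with one lemma deferred to the
appendices.

\section{Formalization of the problem}\label{form}

Let $K\ge2$, $\Delta=1/K$, $\tau_k=k\Delta$ for $0\le k\le K$, and
$\tau_{K+1}=\infty$. At each of $\tau_0,\dots,\tau_{K-1}$ a patient who is still
event-free has a covariate $L_k$ recorded and receives treatment
$A_k\in\{0,1\}$ on $(\tau_k,\tau_{k+1}]$. Nobody is treated after time $1$. We
write $A(t)$ for the treatment at time $t$ and $T$ for the event time. We observe
$T$ and the record up to $T$ for $n\ge4$ independent patients with common law
$P$.

Each $L_k$ takes values in a given set with $d$ elements. We assume that either
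$2\le d\le\sqrt n$ or the set is countably infinite, and put
\[
m=\log n/\log d\quad(d<\infty),\qquad m=0\quad(d=\infty).
\]
Overlines denote histories, and $H_k=(\ol L_k,\ol A_{k-1})$. Conditioning on
$H_k$ always includes the event $T>\tau_k$, and only histories of positive
probability are considered.

As in LGVR we assume consistency and no unmeasured confounding. Let
$s_{\ol l_k,(\ol a_k,\ol0)}$ be the survival function, given
$H_k=(\ol l_k,\ol a_{k-1})$, of the event time under the regime that gives
$\ol a_k$ and then stops treatment. By the G--computation formula (LGVR,
Theorem~3.2) it is determined by $P$.

\begin{assu}\label{A1}\emph{(the SNFTM).}
For some $\psi=\psi(P)$ in $\Psi=[-1/4,1/4]$, all $k<K$ and all histories,
$s_{\ol l_k,(\ol a_k,\ol0)}=s_{\ol l_k,(\ol a_{k-1},\ol0)}\circ
\gamma^\psi_{k,a_k}$, where
\[
\gamma^\psi_{k,a}(t)=\tau_k+e^{\psi a}\bigl(\min\{t,\tau_{k+1}\}-\tau_k\bigr)
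+(t-\tau_{k+1})_+ .
\]
\end{assu}

By Theorem~4.2 of LGVR the G--null hypothesis is the hypothesis $\psi=0$.

\begin{assu}\label{A2}\emph{(working treatment model).}
Functions $p_k=p_k(H_k)$ are given. Both $p_k$ and $\pi_k=P(A_k=1\mid H_k)$ lie
in $[1/M,1-1/M]$, and $|\pi_k-p_k|\le\eps$, where $0<\eps\le1$.
\end{assu}

The case $\eps=1$ means that there is no treatment model, and we then take
$p_k\equiv1/2$.

For $\beta>0$ put $\ell=\lceil\beta\rceil-1$. The norm $\|f\|_\beta$ on an
interval is $\max_{j\le\ell}\|f^{(j)}\|_\infty$ plus the H\"older constant of
order $\beta-\ell$ of $f^{(\ell)}$. From now on $\beta>1$ is fixed.

\begin{assu}\label{A3}\emph{(smoothness between visits).}
Each $s=s_{\ol l_k,(\ol a_k,\ol0)}$ is continuous and strictly decreasing. On
each interval $(\tau_j,\tau_{j+1})$, $k\le j\le K$, we have $\|s'\|_\beta\le M$,
and $-s'(t)\ge1/M$ if $t<2$.
\end{assu}

This is a quantitative strengthening of the piecewise differentiability that LGVR
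propose after their Theorem~6.1. Let $\PP$ be the set of laws satisfying the three
assumptions. Unless stated otherwise, the positive constants $c,C$ and those in
$O(\cdot)$ depend only on $\beta$ and $M$.

On $\{T>\tau_k\}$ define
\[
R_k(\phi)=\int_{\tau_k}^Te^{\phi A(t)}\,dt,\qquad
f_k(x)=-s'_{\ol L_k,(\ol A_{k-1},\ol0)}(\tau_k+x).
\]
The variable $\tau_k+R_k(\psi)$ is the mimicking variable $T_k^\gamma$ of LGVR.
Their Theorem~B.1 states that
\begin{equation}\label{mimic}
R_k(\psi)\text{ has conditional density $f_k$ given }(H_k,A_k).
\end{equation}
In particular, for $k\le K-2$ and almost every $y>0$,
\begin{equation}\label{tower}
f_k(e^{\psi a}\Delta+y)
=E\bigl(1_{\{T>\tau_{k+1}\}}f_{k+1}(y)\mid H_k,A_k=a\bigr).
\end{equation}
Assumption~\ref{A3} gives $P(T>\tau_{k+1}\mid H_k,A_k)\ge\max\{1/M,1-M\Delta\}$.
Hence $P(T>1)\ge c_0>0$, with $c_0$ depending only on $M$.

\begin{lem}\label{across}\emph{(smoothness across visits).}
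If $P\in\PP$ and $\psi\ne0$, then $f_k$ has $\ell$ continuous derivatives on
$(0,\infty)$, and $\|f_k\|_\beta\le3M$ on $(0,3\Delta)$.
\end{lem}

\proof
Assumption~\ref{A3} with $a_k=0$ shows that $f_k$ can be singular only at integer
multiples of $\Delta$. With $a_k=1$, together with Assumption~\ref{A1}, it shows
that $f_k$ can be singular only at the points $(e^\psi+j)\Delta$, $j\ge0$. These
sets are disjoint, because $e^\psi$ is not an integer. The bound follows by adding
the H\"older constants of at most three pieces.
\Endproof

\section{Minimax rates}\label{rates}

With $K/0=\infty$, define
\begin{align*}
r_n&=\frac1{\sqrt n}+\min\Bigl\{\sqrt{\frac K{nm}},\
\eps^{1/(2\beta+1)}(nK)^{-\beta/(2\beta+1)}\Bigr\},\\
t_n&=\frac1{\sqrt n}+\min\Bigl\{\sqrt{\frac K{nm}},\ \eps\Bigr\}.
\end{align*}
The numbers $K$, $d$ and $\eps$ may depend on $n$. Estimators and tests may use
them, as well as $\beta$, $M$ and the $p_k$. Below, $M_0$ depends only on $\beta$.

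\begin{thm}\label{main1}\emph{(estimation).}
There is an estimator with $E_P|\hat\psi-\psi(P)|\le Cr_n$ for all $P\in\PP$ with
$\psi(P)\ne0$. Conversely, let $p_k\equiv1/2$ and $M\ge M_0$. For every interval
$\Psi_0\subset\Psi$ of positive length there is $c=c(\beta,\Psi_0)>0$ such that
\[
\inf_{\hat\psi}\ \sup_{P\in\PP:\ \psi(P)\in\Psi_0\setminus\{0\}}
E_P|\hat\psi-\psi(P)|\ \ge\ c\,r_n .
\]
\end{thm}

\begin{thm}\label{main2}\emph{(testing the G--null hypothesis).}
Let $0<\alpha<1/2$. There is a test of level $\alpha$ on $\{P\in\PP:\psi(P)=0\}$
with power at least $1-\alpha$ at every $P\in\PP$ with $|\psi(P)|\ge Ct_n/\alpha$.
Conversely, let $p_k\equiv1/2$, $M\ge M_0$ and $n\ge1/\alpha$. There is
$c=c(\alpha,\beta)>0$ such that, for every $|\psi_0|\le ct_n$, every test of level
$\alpha$ has power at most $2\alpha$ at some $P\in\PP$ with $\psi(P)=\psi_0$.
\end{thm}

Two special cases show what these rates mean. Suppose first that $\eps=1$ and
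that $d$ is fixed and finite. Then $r_n=O(n^{-1/2})$ if and only if
\[
\min\bigl\{K/\log n,\ n^{1/(2\beta)}/K\bigr\}=O(1).
\]
The rate is slowest when $K$ has order
$\{n(\log n)^{2\beta+1}\}^{1/(4\beta+1)}$, where it has order
$(n^2\log n)^{-\beta/(4\beta+1)}$. Testing does not recover at high visit
frequencies: $t_n=O(n^{-1/2})$ if and only if $K=O(\log n)$.

Suppose next that $d=\infty$. Then root-$n$ estimation of a nonzero effect is
possible exactly when $\eps=O(K^\beta n^{-1/2})$. For fixed $K$, the treatment
model must therefore be as accurate as a fitted parametric model, and in this
sense the requirement of LGVR cannot be relaxed. For consistency no treatment
model is needed, since $r_n\le2n^{-\beta/(2\beta+1)}$ even if $\eps=1$. In that
case, however, $t_n$ does not tend to zero.

The two theorems are proved at the end of Section~\ref{lower}.

\section{G--estimation with an incorrect treatment model}\label{gest}

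To an estimating function $U_n(\phi)$, $\phi\in\Psi$, we associate the estimator
\begin{equation}\label{est}
\hat\psi=-\tfrac14+\mathrm{Leb}\{\phi\in\Psi:U_n(\phi)>0\}.
\end{equation}
If $U_n$ changes sign once, from positive to negative, this is the point where it
does so. Throughout this section and the next, $\theta=e^{\psi-\phi}$.

\begin{lem}\label{sign}
If $P((\psi-\phi)U_n(\phi)\le0)\le C\delta^2/(\psi-\phi)^2$ for all $\phi\ne\psi$,
then $E|\hat\psi-\psi|=O(\delta)$. The condition holds if, uniformly in $\phi$,
$\mathrm{var}\,U_n(\phi)=O(\delta^2)$ and
$EU_n(\phi)=(\theta-1)\lambda(\phi)+O(\delta)$ with $\lambda(\phi)\ge c$.
\end{lem}

\proof
The error is at most the measure of the set of $\phi$ with
$(\psi-\phi)U_n(\phi)\le0$. Apply Fubini's theorem and
$\int\min\{1,\delta^2/x^2\}\,dx=4\delta$. The second assertion is Markov's
inequality for $\{U_n(\phi)-(\theta-1)\lambda(\phi)\}^2$.
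\Endproof

The G--estimator with index function $b$ is (\ref{est}), with $U_n(\phi)$ the
sample mean of
\begin{equation}\label{gfun}
\sum_k1_{\{T>\tau_k\}}(A_k-p_k)\,b\bigl(R_k(\phi)\bigr).
\end{equation}
We begin with an ordinary choice of $b$.

\begin{thm}\label{plain}\emph{(indicator index).}
Take $b(x)=1_{\{x\le\Delta/2\}}$ and sum over $k\le K-1$. Then
$E|\hat\psi-\psi|\le C(n^{-1/2}+\eps)$ for all $P\in\PP$.
\end{thm}

\proof
Let $Y_k=1_{\{T>\tau_k,\ R_k(\phi)\le\Delta/2\}}$. As $Y_k=1$ implies
$T<\tau_{k+1}$, the sum (\ref{gfun}) is bounded by $1$. Let $F_k$ be the
distribution function of $f_k$. By (\ref{mimic}),
$E(Y_k\mid H_k,A_k=a)=F_k(\theta^a\Delta/2)$, and
\begin{equation}\label{slope}
F_k(\theta\Delta/2)-F_k(\Delta/2)=(\theta-1)\Delta\lambda_k,
\qquad\lambda_k\ge1/(2M).
\end{equation}
So the $k$th term has conditional mean
$(\pi_k-p_k)F_k(\Delta/2)+\pi_k(1-p_k)(\theta-1)\Delta\lambda_k$. Sum over $k$,
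use $F_k(\Delta/2)\le M\Delta$ and $P(T>\tau_k)\ge c_0$, and apply
Lemma~\ref{sign}.
\Endproof

At $\phi=\psi$ the $k$th term of (\ref{gfun}) has conditional mean
$(\pi_k-p_k)\int bf_k$. We can make this small by taking $b$ localized and
orthogonal to polynomials. Such an index still detects a wrong value of $\phi$ if
it is placed at $\Delta$, where the density of $R_k(\phi)$ given $A_k=0$ then has
a jump.

Fix a smooth function $B$, supported in $[-1,1]$, with
\[
B(0)=1,\qquad B\ge-M^{-6}/4,\qquad\int x^jB(x)\,dx=0\quad(0\le j<\ell).
\]
To obtain one, take a nonnegative bump of height $1$ at $0$ and width $s$. Its
moments are $O(s)$, so they can be cancelled by $O(s)$ multiples of fixed smooth
functions supported in $[1/2,1]$. Then take $s$ small. Put
$b_h(x)=h^{-1}B'(x/h)$. This function is orthogonal to polynomials of degree at
most $\ell$.

\begin{thm}\label{osc}\emph{(oscillating index).}
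There is $h_0=h_0(\beta,M)\in(0,1/4]$ with the following property. Take
$0<h\le h_0\Delta$ and $b(x)=\Delta b_h(x-\Delta)$, and sum over $k\le K-2$. Then,
for all $P\in\PP$ with $\psi\ne0$,
\[
E|\hat\psi-\psi|\le C\bigl\{\eps h^\beta+(nKh)^{-1/2}\bigr\}.
\]
\end{thm}

\proof
We first compute the density of $R_k(\phi)$ given $H_k$ and $A_k=a$, at points
$x\le5\Delta/4$. Put $x_a=e^{\phi a}\Delta$. For $x<x_a$ the event falls before
$\tau_{k+1}$, and by (\ref{mimic}) the density is $\theta^af_k(\theta^ax)$. For
$x=x_a+y$ we have $y<\Delta/2$, so the event falls before $\tau_{k+2}$, and the
density is
\[
E\bigl(1_{\{T>\tau_{k+1}\}}\theta^{A_{k+1}}f_{k+1}(\theta^{A_{k+1}}y)
\mid H_k,A_k=a\bigr).
\]
By (\ref{tower}), replacing $A_{k+1}$ by $a$ here gives $\theta^af_k(\theta^ax)$.
Hence in both cases the density equals
\begin{equation}\label{dens}
\theta^af_k(\theta^ax)+1_{\{y>0\}}(1-2a)\{\theta q_a(\theta y)-q_a(y)\},
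\qquad y=x-x_a,
\end{equation}
where $q_a(y)=E(1_{\{T>\tau_{k+1},\,A_{k+1}\ne a\}}f_{k+1}(y)\mid H_k,A_k=a)$. On
$(0,\Delta)$ we have $\|q_a\|_\beta\le M$ and $q_a\ge M^{-3}$.

Next consider $\Phi(\theta)=\int_0^\infty b_h(z+y)\,\theta q(\theta y)\,dy$, for
$(q,z)=(q_a,x_a-\Delta)$ or $(q,z)=(f_k,-\Delta)$. Since $\theta\le e^{1/2}$, the
argument of $q$ stays in $(0,\Delta)$ in the first case and in $(0,3\Delta)$ in
the second, where Lemma~\ref{across} applies. We have
\[
\Phi'(\theta)=\int_0^\infty b_h(z+y)\{q(\theta y)+\theta yq'(\theta y)\}\,dy .
\]
The function in braces is H\"older of order $\omega=\min\{\beta-1,1\}$, with
bounded constant. The integral runs over an interval of length at most $2h$, which
starts at $0$ if $|z|<h$. Also $\int|b_h|\le C$ and
$\int_0^\infty b_h(z+y)\,dy=-B(z/h)$, which vanishes if $|z|\ge h$. It follows
that
\begin{equation}\label{Phi}
\Phi(\theta)-\Phi(1)=(\theta-1)\{-B(z/h)q(0+)+O(h^\omega)\}.
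\end{equation}

Let $G=\int b_h(x-\Delta)f_k(x)\,dx$. By Lemma~\ref{across} and Taylor's theorem,
$G=O(h^\beta)$. By (\ref{dens}) and (\ref{Phi}), the conditional mean of
$b_h(R_k(\phi)-\Delta)$ given $H_k$ and $A_k=a$ is
\[
G+(\theta-1)\bigl\{(2a-1)B((x_a-\Delta)/h)\,q_a(0+)+O(h^\omega)\bigr\}.
\]
Because $x_0=\Delta$, the mean of $(A_k-p_k)b_h(R_k(\phi)-\Delta)$ given $H_k$ is
\begin{multline*}
(\pi_k-p_k)G+(\theta-1)\bigl\{(1-\pi_k)p_kq_0(0+)\\
+\pi_k(1-p_k)B((x_1-\Delta)/h)q_1(0+)+O(h^\omega)\bigr\}.
\end{multline*}
The first term in braces is at least $M^{-5}$ and the second is at least
$-M^{-5}/4$. For small $h_0$ the whole is at least $M^{-5}/2$. Summing over $k$
gives $EU_n(\phi)=(\theta-1)\lambda(\phi)+O(\eps h^\beta)$ with $\lambda\ge c$.

Finally, successive values of $R_k(\phi)$ differ by at least
$e^{-1/4}\Delta>2h$, so at most one term of (\ref{gfun}) is nonzero. The density
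(\ref{dens}) is bounded. Hence
$\mathrm{var}\,U_n(\phi)\le CK\Delta^2/(nh)=C/(nKh)$, and Lemma~\ref{sign}
applies.
\Endproof

\section{Estimation without a treatment model}\label{nomodel}

If $d$ is finite, many patients share their history during the first visits. Let
$k_0$ be the number of $k\in\{0,\dots,K-1\}$ with $2k+1\le m/2$. Since $m\ge2$, we
have $k_0\ge\min\{K,m/6\}$. For each $k<k_0$, divide the patients with $T>\tau_k$
according to the value of $H_k$. Within each group, pair them in the order of
their indices, leaving at most one unpaired. With $Y_k$ as in the proof of
Theorem~\ref{plain}, put
\[
U_n(\phi)=\sum_{k<k_0}\ \sum_{\text{pairs }(i,j)\text{ at }\tau_k}
(A_k^i-A_k^j)(Y_k^i-Y_k^j).
\]

\begin{thm}\label{match}\emph{(matching).}
If $2\le d\le\sqrt n$, then the estimator (\ref{est}) satisfies
$E|\hat\psi-\psi|\le C\{n^{-1/2}+(K/(nm))^{1/2}\}$ for all $P\in\PP$.
\end{thm}

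\proof
We may assume that $n$ is large. Let $\mathcal F_k$ contain the data on all
patients up to and including the measurement of $L_k$. The terms at visit $k$ are
$\mathcal F_{k+1}$-measurable and independent given $\mathcal F_k$. By
(\ref{slope}) each has conditional mean
$2\pi_k(1-\pi_k)(\theta-1)\Delta\lambda_k$, and its conditional second moment is
at most $2M\Delta$. So $U_n(\phi)$ is the sum of these means plus a martingale
with variance at most $Cnk_0\Delta$.

For $k<k_0$ there are at most $d^{2k+1}\le\sqrt n$ histories. Except with
probability $C/n$, at least $c_0n/2$ patients have $T>1$, and then there are at
least $cn$ pairs at each of these visits. In that case the sum of the means has
the sign of $\psi-\phi$ and absolute value at least $c|\psi-\phi|nk_0\Delta$. By
Chebyshev's inequality, Lemma~\ref{sign} applies with $\delta^2=K/(nk_0)$.
\Endproof

For frequent visits there is also an explicit estimator with a normal limit. Let
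$J$ be the polynomial of degree $\ell$ with $\int_0^1u^jJ(u)\,du=1_{\{j=0\}}$ for
$j\le\ell$. For $1\le k\le K-1$ and $a=0,1$ put
\begin{align*}
N_k^a&=1_{\{\tau_k<T\le\tau_{k+1},\,A_{k-1}=0,\,A_k=a\}}J((T-\tau_k)/\Delta),\\
N_k^-&=1_{\{\tau_{k-1}<T\le\tau_k,\,A_{k-1}=0\}}J((\tau_k-T)/\Delta).
\end{align*}
Let $X_1=\sum_kN_k^1$ and $X_0=\sum_k(N_k^--N_k^0)$. Define $\tilde\psi$ as the
logarithm of the ratio of the sample means of $X_1$ and $X_0$ if both are
positive, and as $0$ otherwise.

\begin{thm}\label{clt}\emph{(asymptotic normality).}
Let $K/n^{1/(2\beta)}\to\infty$. Along every sequence of laws in $\PP$ with
$\psi\ne0$, $\sqrt n(\tilde\psi-\psi)/v_n$ is asymptotically standard normal,
where $v_n^2=\mathrm{var}(X_1-e^\psi X_0)/(EX_1)^2$ is bounded away from $0$ and
$\infty$ for large $n$.
\end{thm}

\proof
Put $c_k^a=E\,1_{\{T>\tau_k,\,A_{k-1}=0,\,A_k=a\}}f_k(0+)\ge c$. Taylor expansion
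to the right of $\tau_k$ gives $EN_k^a=\Delta\{e^{\psi a}c_k^a+O(\Delta^\beta)\}$.
By Lemma~\ref{across}, $f_{k-1}$ is continuous at $\Delta$. So expansion to the
left and (\ref{tower}) give $EN_k^-=\Delta\{c_k^0+c_k^1+O(\Delta^\beta)\}$. Thus
$E(X_1-e^\psi X_0)=O(\Delta^\beta)=o(n^{-1/2})$, and eventually $EX_1\ge c$.

The variables $X_0,X_1$ are bounded, and $X_0X_1=0$ because $X_a\ne0$ implies
$A(T)=a$. Hence $\mathrm{var}(X_1-e^\psi X_0)\ge(EX_1)^2-o(1)$. The result follows
from Lindeberg's theorem and the delta method.
\Endproof

\section{Mimicking a treatment effect by confounding}\label{lower}

In this section and the appendices $p_k\equiv1/2$, and the constants $C$ depend
only on $\beta$. We write $S_k=2A_k-1$.

Let $P_{\psi_0}$ be the following randomized trial. The $A_k$ are independent fair
coins, the hazard of $T$ is $e^{\psi_0A(t)}$, and the covariates are independent
noise. To specify the noise put $k_1=\lceil3m\rceil$. For finite $d$, the
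covariates $L_k$ with $k<k_1$ are uniform on $d$ values, and together they form a
\emph{label} $I$. The later ones are uniform on two values, called $\pm1$. For
$d=\infty$ we have $k_1=0$; all covariates are fair signs, and a label $I$,
uniform on $n^3$ values, is recorded at $\tau_0$ as well. In this trial
$f_k(x)=e^{-x}$, so $P_{\psi_0}\in\PP$, with parameter $\psi_0$, if $M_0$ is large
enough.

\begin{thm}\label{imit}\emph{(mimicking a trial).}
Let $M\ge M_0$, $0<\alpha<1$ and $n\ge1/\alpha$. There is $c=c(\alpha,\beta)>0$
with the following property. Suppose that $\psi_0,\psi\in\Psi$ and that either
\[
\text{(a) }\ |\psi-\psi_0|\le c\,r_n,\qquad\text{or}\qquad
\text{(b) }\ \psi=0\ \text{ and }\ |\psi_0|\le c\,t_n .
\]
Then there are finitely many laws in $\PP$, all with parameter $\psi$, such that
the average of their $n$-fold products is within total variation distance $\alpha$
of $P_{\psi_0}^n$.
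\end{thm}

The proof starts by rewriting the trial with the wrong parameter. Given a positive
density $g$ on $(0,\infty)$ and \emph{selection functions}
$\sigma_k:(0,\infty)\to(-1,1)$, define a law $Q(g,\sigma)$ of treatments and event
time as follows. Draw $R_0$ from $g$. As long as $R_k>0$ and $k<K$, draw the sign
$S_k$ with mean $\sigma_k(R_k)$ and put $R_{k+1}=R_k-e^{\psi A_k}\Delta$. Let $T$
solve $\int_0^Te^{\psi A(t)}dt=R_0$.

Under $P_{\psi_0}$, let $g^0$ be the density of $R_0(\psi)$, and let
$\sigma_k^0(x)=E(S_k\mid R_k(\psi)=x,\ T>\tau_k)$. Given $T>\tau_k$, the pair
$(S_k,R_k(\psi))$ is independent of the earlier treatments. Therefore the
treatments and event time of the trial have exactly the law $Q(g^0,\sigma^0)$.

Two changes are needed. Selection must be switched off until the labels are
complete, since matching would reveal it. In case (a) the functions must also be
smoothed. The next lemma bounds the cost in Kullback--Leibler divergence; it is
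proved in Appendix~\ref{appB}. Put $\eta=e^{\psi_0-\psi}-1$.

\begin{lem}\label{key}
There is $\kappa=\kappa(\beta)\in(0,1]$ with the following property. Let
$k_1\le K/2$, and suppose that either (a) $0<w\le\Delta$ and
$|\eta|\le\kappa\eps w^\beta$, or (b) $\psi=0$, $w=0$ and $|\eta|\le\kappa\eps$.
Then there are $g$ and $\sigma$, with $|\sigma_k|\le\eps/4$ for all $k$ and
$\sigma_k=0$ for $k<k_1$, such that:
\begin{enumerate}
\item[(i)] $\KL\bigl(Q(g^0,\sigma^0),Q(g,\sigma)\bigr)\le C\eta^2(Kw+k_1\Delta)$.
\item[(ii)] For all $k<K$, treatments $a_j$ and signs $z_j$, with
$x_j=\sum_{i<j}e^{\psi a_i}\Delta$, the probability density on $(0,\infty)$
proportional to
\begin{equation}\label{post}
g(x_k+x)\prod_{j=k_1}^k\Bigl\{1+\frac{2z_j}\eps\sigma_j(x+x_k-x_j)\Bigr\}
\end{equation}
has the form $e^{-x}(1+\rho(x))$. Here $\|\rho\|_\beta\le1/2$ on $(0,\infty)$ in
case (a), and on each interval $(\tau_j-\tau_k,\tau_{j+1}-\tau_k)$, $k\le j\le K$,
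in case (b).
\end{enumerate}
\end{lem}

\proofof{Theorem~\ref{imit}}
The log likelihood ratio of $P_{\psi_0}$ and $P_\psi$ is bounded by $C|\eta|$, so
\begin{equation}\label{par}
\KL(P_{\psi_0},P_\psi)\le C\eta^2 .
\end{equation}
If the relevant rate, $r_n$ or $t_n$, is at most $4n^{-1/2}$, then the single law
$P_\psi$ suffices, by Pinsker's inequality. Assume that it is larger. Then $K>9m$,
so $k_1\le4m\le K/2$, and the rate is at most twice the minimum in its definition.

In case (a) take $w=(\eps^2nK)^{-1/(2\beta+1)}$, so that
\[
\eps w^\beta=(nKw)^{-1/2}=\eps^{1/(2\beta+1)}(nK)^{-\beta/(2\beta+1)}.
\]
This number exceeds $n^{-1/2}$, whence $w\le\Delta$. In case (b) take $w=0$. We
have $|\eta|\le2|\psi-\psi_0|$. So for small $c$, Lemma~\ref{key} applies in both
cases, and
\begin{equation}\label{budget}
n\eta^2(Kw+k_1\Delta)\le Cc^2 .
\end{equation}

We now let a recorded covariate carry the selection. Fix a sign $\xi_k(i)$ for
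every $k\ge k_1$ and every label $i$, and define a law $P^\xi$ as follows. Draw
$R_0$ from $g$ and, independently, a uniform label $I$. For $k<k_1$ assign
treatment by a fair coin. For $k\ge k_1$, draw a sign $Z_k$ with mean
$2\sigma_k(R_k)/\eps$, record the covariate $\xi_k(I)Z_k$, and draw $S_k$ with
mean $\eps Z_k/2$. Define $R_{k+1}$ and $T$ as before.

We check that $P^\xi\in\PP$, with parameter $\psi$. For fixed $\xi$ the history
$H_k$ determines $Z_k$. Hence $\pi_k$ is $1/2$ or $1/2\pm\eps/4$, and
Assumption~\ref{A2} holds. Make all draws by means of independent uniform
variables. Define the event time under any regime by the same recursion and the
same variables, with the prescribed treatments in place of the drawn ones.
Consistency is immediate. There is no unmeasured confounding, because $A_k$ is a
function of $H_k$ and a uniform variable that is used nowhere else.

Given $H_k$, the event time $t$ under $(\ol A_{k-1},a,\ol0)$ solves
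$\gamma_{k,a}^\psi(t)=\tau_k+R_k$. This gives Assumption~\ref{A1}. By Bayes' rule
the density $f_k$ of $R_k$ given $H_k$ is proportional to (\ref{post}). So
Lemma~\ref{key}(ii) gives Assumption~\ref{A3} for $M\ge M_0(\beta)$.

Finally, let the $\xi_k(i)$ be independent fair signs, and draw $n$ patients from
$P^\xi$. Compare this with the experiment in which every patient has a separate,
independent array $\xi$. The two can be coupled to agree when all labels are
distinct. There are at least $n^3$ labels, so this fails with probability at most
$1/(2n)\le\alpha/2$. In the second experiment the patients are independent, and the
covariates are the same noise as under $P_{\psi_0}$. Treatments and event time
have law $Q(g,\sigma)$, since the mean of $S_k$ given $R_0$ and $\ol A_{k-1}$ is
$\sigma_k(R_k)$. By Lemma~\ref{key}(i), (\ref{budget}) and Pinsker's inequality,
the second experiment is within $Cc$ of $P_{\psi_0}^n$. Choose $c$ such that
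$Cc\le\alpha/2$.
\Endproof

\proofof{Theorems~\ref{main1} and~\ref{main2}}
For the upper bound in Theorem~\ref{main1}, use Theorem~\ref{osc} with
$h=\min\{h_0\Delta,(\eps^2nK)^{-1/(2\beta+1)}\}$ or Theorem~\ref{match}, whichever
gives the smaller bound. For the lower bound, choose
$\psi,\psi_0\in\Psi_0\setminus\{0\}$ at distance $cr_n$, which is possible for
small $c$ since $r_n\le2$. By Theorem~\ref{imit}(a) with $\alpha=1/2$, the risks of
any estimator under $P_{\psi_0}^n$ and under the mixture add up to at least
$cr_n/2$.

Theorems~\ref{plain} and~\ref{match} give an estimator with risk at most $C't_n$
on all of $\PP$. Reject if $|\hat\psi|>C't_n/\alpha$. By Markov's inequality this
test has level $\alpha$, and power at least $1-\alpha$ if
$|\psi|\ge2C't_n/\alpha$. Conversely, a test of level $\alpha$ rejects with
probability at most $\alpha$ under the mixture of Theorem~\ref{imit}(b), and hence
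with probability at most $2\alpha$ under $P_{\psi_0}^n$.
\Endproof

\section{Summary and extensions}

Under Assumptions~\ref{A1}--\ref{A3} we have found the orders of the estimation
error and of the smallest detectable effect. They depend on the number of visits,
the number of covariate values and the error of the treatment model. The lower
bound for estimation holds near every $\psi_0\in\Psi$. The lower bounds also apply
to any larger model, such as the three-parameter example of LGVR.

The gap between $r_n$ and $t_n$ comes from Lemma~\ref{across}. A nonzero effect
forces $f_k$ to be smooth across the visits, whereas the null hypothesis allows
jumps there, and confounding can use these jumps to imitate an effect. If the
conclusion of the lemma is imposed for $\psi=0$ as well, then $r_n$ is the rate
for both problems. Indeed, Theorem~\ref{osc} uses $\psi\ne0$ only through the
lemma, and the laws in Theorem~\ref{imit}(a) satisfy its conclusion.

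Theorems~\ref{osc} and~\ref{clt} rely on exact event times, and on the feature of
the SNFTM that treatment acts from the moment it is given. We have not treated
censoring, unequal spacing, $\beta\le1$, adaptation to unknown $\beta$ and $\eps$,
or upper bounds for models with several parameters.

\appendix

\section{The selection functions}\label{appA}

Fix $k$ and put $N=K-k$. Let $\zeta_1,\dots,\zeta_N$ be the independent fair signs
$S_k,\dots,S_{K-1}$ of the trial, drawn in advance, and let $\zeta_{N+1}=-1$. Put
\[
W_j=\sum_{i\le j}\zeta_i,\qquad y_j=\Delta\sum_{i\le j}e^{\psi(1+\zeta_i)/2}
\quad(0\le j\le N),\qquad y_{N+1}=\infty .
\]
On the time scale of $R_k(\psi)$, the treatment at $x\in[y_j,y_{j+1})$ is
$a(x)=(1+\zeta_{j+1})/2$ and the hazard is $1+\eta a(x)$. So, given $T>\tau_k$ and
the signs, $R_k(\psi)$ has density $e^{-x}\Lambda(x)$, where
\[
\Lambda(x)=(1+\eta a(x))e^{-\eta\Gamma(x)},\qquad\Gamma(x)=\int_0^xa(y)\,dy .
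\]
With $v_k=E\Lambda$ and $D_k=E\zeta_1\Lambda$ we obtain
\[
g^0(x)=e^{-x}v_0(x),\qquad\sigma_k^0=D_k/v_k .
\]
As $\Gamma\le y_N<2$, the functions $v_k$ and $\sigma_k^0$ are constant on
$[2,\infty)$, and
\begin{equation}\label{sup}
1/C\le v_k\le C,\qquad|\Lambda-1|+|v_k-1|+|\sigma_k^0|\le C|\eta| .
\end{equation}

Let $\mathrm{kl}(u,v)$ be the divergence between signs with means $u$ and $v$. It
lies between $(u-v)^2/2$ and $(u-v)^2/(1-v^2)$. By the chain rule,
\begin{multline}\label{chain}
\KL\bigl(Q(g^0,\sigma^0),Q(g,\sigma)\bigr)=\KL(g^0,g)\\
+\sum_kP_{\psi_0}(T>\tau_k)\int
\mathrm{kl}(\sigma_k^0(x),\sigma_k(x))\,e^{-x}v_k(x)\,dx .
\end{multline}

The first lemma bounds the cost of switching off selection at an early visit.

\begin{lem}\label{early}
For $k\le K/2$ we have $\int\sigma_k^0(x)^2e^{-x}dx\le C\eta^2\Delta$.
\end{lem}

\proof
By (\ref{sup}) we may assume $K\ge4$. The choice $g(x)=e^{-x}$, $\sigma=0$
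corresponds to $P_\psi$. So (\ref{par}) and (\ref{chain}) give
$\sum_k\int\sigma_k^0(x)^2e^{-x}dx\le C\eta^2$. For $k\le K/2$ we have
$y_N\ge e^{-1/4}/2>1/3$, and hence all these $\sigma_k^0$ coincide on $(0,1/3)$.
This bounds the integral over $(0,1/3)$ by $C\eta^2/K$.

For $x\ge1/3$, define $j(x)$ by $y_{j(x)}\le x<y_{j(x)+1}$. Then
$j(x)\ge\lfloor K/4\rfloor\ge K/8$. The variable $1_{\{j(x)=j\}}(\Lambda(x)-1)$ is
a function of $(W_j,\zeta_{j+1})$, and $E(\zeta_1\mid W_j,\zeta_{j+1})=W_j/j$.
Therefore, by Doob's inequality,
\[
|D_k(x)|=\Bigl|E\frac{W_{j(x)}}{j(x)}(\Lambda(x)-1)\Bigr|
\le\frac{C|\eta|}KE\max_{j\le N}|W_j|\le\frac{C|\eta|}{\sqrt K}.
\]
This bounds the rest of the integral.
\Endproof

The second lemma shows that $\sigma_k^0$ varies less as the event becomes more
remote. This is what keeps roughness from accumulating in (\ref{post}). Divide
$(0,2]$ into the cells $I_i=((i-1)\Delta,i\Delta]$, $1\le i\le2K$.

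\begin{lem}\label{var}
The variation of $v_k$ over each cell is at most $C|\eta|$. If $|\eta|\le\Delta$,
then $d\sigma_k^0=\mu_k+\nu_k$ for signed measures on $(0,2]$ with
\[
|\mu_k|(I_i)\le C|\eta|/i,\qquad|\nu_k|((0,2])\le C|\eta|(K-k)^{-1/2}.
\]
\end{lem}

\proof
Between the points $y_j$ we have $|\Lambda'|\le C|\eta|$. At $y_j$, $1\le j\le N$,
the function $\Lambda$ jumps by
$\tfrac12\eta(\zeta_{j+1}-\zeta_j)e^{-\eta\Gamma(y_j)}$. A cell contains at most
two of these points, which proves the first assertion.

We next decompose $dD_k$. The contribution of $\Lambda'$ to $I_i$ has variation at
most $C|\eta|\Delta\le2C|\eta|/i$. The jumps contribute the measure
\[
\frac\eta2\sum_{j=1}^N
E\bigl\{\zeta_1(\zeta_{j+1}-\zeta_j)e^{-\eta\Gamma(y_j)}\delta_{y_j}\bigr\}.
\]
Both $y_j$ and $\Gamma(y_j)$ are functions of $W_j$. The terms with
$\zeta_1\zeta_{j+1}$ therefore vanish for $j<N$. The one for $j=N$ has variation
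at most $C|\eta|E|W_N|/N\le C|\eta|N^{-1/2}$; call it $\nu$.

For the terms with $\zeta_1\zeta_j$, exchangeability gives
$E(\zeta_1\zeta_j\mid W_j)=(W_j^2-j)/(j(j-1))$ if $j\ge2$. Hence
$|E(\zeta_1\zeta_j\mid W_j)|\le2(W_j^2+j)/j^2$ for all $j\ge1$. If $y_j\in I_i$,
then $i/3\le j\le2i$, and this happens for at most two $j$. By Doob's inequality
these terms together have variation on $I_i$ at most
\[
C|\eta|\,i^{-2}\,E\Bigl(\max_{j\le\min\{2i,N\}}W_j^2+2i\Bigr)\le C|\eta|/i .
\]

Finally, $d\sigma_k^0=v_k^{-1}dD_k+D_k(\cdot-)\,d(1/v_k)$. The last term has
variation at most $C\eta^2\le C|\eta|\Delta$ on each cell. Take
$\nu_k=v_k^{-1}\nu$, and let $\mu_k$ be the remainder.
\Endproof

\section{Smoothing the selection functions}\label{appB}

In this appendix we prove Lemma~\ref{key}. We always put $\sigma_k=0$ for $k<k_1$.
By Lemma~\ref{early} these visits contribute at most $C\eta^2k_1\Delta$ to
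(\ref{chain}). The constants $C$ do not depend on $\kappa$, which is chosen small
at the end.

\proofof{Lemma~\ref{key}, case (b)}
Take $g=g^0$, and $\sigma_k=\sigma_k^0$ for $k\ge k_1$. Then (i) holds, and
$|\sigma_k|\le C\kappa\eps$ by (\ref{sup}). Since $\psi=0$, we have $y_j=j\Delta$
and $x_j=\tau_j$. On each interval $(y_j,y_{j+1})$ we have
$\|\Lambda-1\|_\beta\le C|\eta|$, and the same follows for $v_k-1$ and
$\sigma_k^0$.

For $x\ge\Delta$, $\Lambda(x)$ is the product of $e^{-\eta\Delta(1+\zeta_1)/2}$
and a function of the other signs. Thus $\sigma_k^0$ is constant on
$[\Delta,\infty)$, and the factors with $j<k$ in (\ref{post}) are constant. What
remains is proportional to $e^{-x}v_0(\tau_k+x)\{1+2z_k\sigma_k(x)/\eps\}$. After
normalization, $\|\rho\|_\beta\le C\kappa$ on each of the required intervals.
\Endproof

\proofof{Lemma~\ref{key}, case (a)}
Here $|\eta|\le\Delta$, so Lemma~\ref{var} applies. Fix a smooth nondecreasing
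function $\chi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a signed
measure $\mu$ on $[u,u']$, with total variation $\|\mu\|$, and for $0<s\le1$, put
$\mathcal S_s\mu(x)=\int\chi((x-y)/s)\,d\mu(y)$. Its derivative, and the error
$\mathcal E(x)=\mathcal S_s\mu(x)-\mu((-\infty,x])$, vanish outside $[u,u'+s]$.
Moreover
\begin{equation}\label{moll}
\|(\mathcal S_s\mu)'\|_{\beta-1}\le C\|\mu\|s^{-\beta},\qquad
|\mathcal E|\le\|\mu\|,\qquad\int|\mathcal E|\le s\|\mu\| .
\end{equation}

\smallskip\noindent\emph{The density.}
Put $v=v_0(0+)+\mathcal S_w(dv_0)$, and let $g$ be proportional to $e^{-x}v(x)$.
Apply (\ref{moll}) to each of the $2K$ cells. As $w\le\Delta$, the supports
overlap a bounded number of times, so
\[
\|v-1\|_\beta\le C|\eta|w^{-\beta}\le C\kappa,\qquad
\int(v-v_0)^2\le C\eta^2Kw .
\]
The normalizing constant differs from $1$ by at most $\{\int(v-v_0)^2\}^{1/2}$.
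Hence $\KL(g^0,g)\le\int(g^0-g)^2/g\le C\eta^2Kw$.

\smallskip\noindent\emph{The selection functions.}
We smooth remote cells more heavily. Let $\mu_{k,i}$ be the restriction of $\mu_k$
to $I_i$, and let $w_i=wi^{1/4}\le1$. For $k\ge k_1$ put
\[
\sigma_k=\sigma_k^0(0+)+\sum_{i=1}^{2K}\mathcal S_{w_i}\mu_{k,i}
+\mathcal S_{(K-k)w}\nu_k .
\]
The error from cell $i$ is supported in $[(i-1)\Delta,(i+i^{1/4})\Delta]$. This
interval meets the corresponding intervals of at most $Ci^{1/4}$ cells, all with
index comparable to $i$. On it, the sum of the errors from all cells is therefore
at most $C|\eta|i^{-3/4}$. The error from cell $i$ has $L_1$-norm at most
$C|\eta|wi^{-3/4}$. Adding the contribution of $\nu_k$, we get
\[
\int(\sigma_k-\sigma_k^0)^2\le C\eta^2w\sum_ii^{-3/2}+C(K-k)w\|\nu_k\|^2
\le C\eta^2w .
\]
The same bounds and (\ref{sup}) give $\|\sigma_k\|_\infty\le C|\eta|\le\eps/4$.
Summing over $k$ in (\ref{chain}) proves (i).

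\smallskip\noindent\emph{The conditional densities.}
Put $u_j(x)=2z_j\sigma_j(x+x_k-x_j)/\eps$ for $k_1\le j\le k$. Then
$\|u_j\|_\infty\le C\kappa w^\beta\le C\kappa\Delta$, and so
$\|\sum_ju_j\|_\infty\le C\kappa$.

To bound the derivative of the sum, collect for fixed $i$ the terms that come from
the measures $\mu_{j,i}$. Their derivatives are supported in translates of one
interval of length at most $2\Delta i^{1/4}$, and the shifts $x_k-x_j$ are at
least $\Delta/2$ apart. So each point lies in at most $Ci^{1/4}$ of these
supports. A H\"older quotient involves only two points. Hence the norm of the
collected terms is at most $Ci^{1/4}$ times the largest individual norm. By
(\ref{moll}) and Lemma~\ref{var},
\[
\Bigl\|\sum_ju_j'\Bigr\|_{\beta-1}
\le\frac{C|\eta|}{\eps w^\beta}
\Bigl\{\sum_{i\ge1}i^{-(3+\beta)/4}+\sum_{N\ge1}N^{-1/2-\beta}\Bigr\}
\le C\kappa ,
\]
where the first series converges because $\beta>1$. Thus
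$\|\sum_ju_j\|_\beta\le C\kappa$. The same argument for a single $j$ gives
$\|u_j\|_\beta\le C\kappa$.

We pass from the sum to the product by the standard inequality
\[
\|u\tilde u\|_\beta\le
C\bigl(\|u\|_\infty\|\tilde u\|_\beta+\|u\|_\beta\|\tilde u\|_\infty\bigr)
\]
on $(0,\infty)$, which follows from Leibniz' rule and interpolation. By induction
$\|u^r\|_\beta\le(2C\|u\|_\infty)^{r-1}\|u\|_\beta$. The power series of the
logarithm now gives
\[
\sum_j\|\log(1+u_j)-u_j\|_\beta\le C\sum_j\|u_j\|_\infty\|u_j\|_\beta
\le C\kappa^2 .
\]
Hence $\|\sum_j\log(1+u_j)\|_\beta\le C\kappa$, and exponentiation gives
$\|\prod_j(1+u_j)-1\|_\beta\le C\kappa$. Multiplying by $v(x_k+x)$ and normalizing,
we find $\|\rho\|_\beta\le C\kappa$. For small $\kappa$ this proves (ii).
\Endproof

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep2pt}
\item Hahn, J., Todd, P. and van der Klaauw, W. (2001). Identification and
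estimation of treatment effects with a regression-discontinuity design.
\emph{Econometrica} 69, 201--209.
\item Jin, J. and Syrgkanis, V. (2025). Structure-agnostic optimality of doubly
robust learning for treatment effect estimation. \emph{Conference on Learning
Theory}; arXiv:2402.14264.
\item Lok, J., Gill, R., van der Vaart, A. and Robins, J. (2004). Estimating the
causal effect of a time-varying treatment on time-to-event using structural
nested failure time models. \emph{Statistica Neerlandica} 58, 271--295. Numbering
refers to arXiv:math/0409165.
\item Porter, J. (2003). Estimation in the regression discontinuity model.
Manuscript, Harvard University.
\item Robins, J. (1986). A new approach to causal inference in mortality studies
with a sustained exposure period. \emph{Mathematical Modelling} 7, 1393--1512.
\item Robins, J. (1992). Estimation of the time-dependent accelerated failure time
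model in the presence of confounding factors. \emph{Biometrika} 79, 321--334.
\item Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality
appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics
in Medicine} 16, 285--319.
\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009).
Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3,
1305--1321.
\item van den Berg, G., Bozio, A. and Costa Dias, M. (2020). Policy discontinuity
and duration outcomes. \emph{Quantitative Economics} 11, 871--916.
\item Yang, S., Pieper, K. and Cools, F. (2020). Semiparametric estimation of
structural failure time models in continuous-time processes. \emph{Biometrika}
107, 123--136.
\item Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. (2024). Causal inference
with high-dimensional discrete covariates. arXiv:2405.00118.
\end{list}

\end{document}
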